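\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{On the Minimax Rate Optimality of Two-Sample Tests\\ Based on Ball Divergence: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we give a short proof of the theorem of Banerjee and Ghosh that the permutation test based on ball divergence attains the minimax rate of separation $(1/\sqrt n+1/\sqrt m)^2$, whatever the dimension of the data. For the upper bound, we view the square root of the test statistic as a Euclidean norm and use the triangle inequality. This removes the need to compute the mean and the variance of the statistic under the alternative. For the lower bound, we move a small amount of mass between two clusters. Both bounds hold in finite samples with explicit constants, and the upper bound allows any measurable dissimilarity and any pattern of ties. Consistency under shrinking alternatives follows at once.
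\end{abstract}

\section{Introduction}

Suppose that ${\bf X}_1,\ldots,{\bf X}_n\stackrel{iid}{\sim}F$ and ${\bf Y}_1,\ldots,{\bf Y}_m\stackrel{iid}{\sim}G$ are independent samples in $\R^d$, and that we want to test $H_0:F=G$. When $d$ is large, it is convenient to use a test that depends on the data only through pairwise distances. Examples include the test of Baringhaus and Franz (2004), the test of Gretton et al.\ (2012) based on maximum mean discrepancy (MMD) with a radial kernel, and the test of Pan et al.\ (2018) based on ball divergence. The last one compares the masses that $F$ and $G$ give to balls with random centers and radii.

Kim et al.\ (2022) developed moment methods for proving the minimax optimality of permutation tests. In the same spirit, Banerjee and Ghosh (2022) studied a permutation test based on a leave-two-out estimate of ball divergence. Their main result (Theorems 4.1 and 4.2 there) says that the minimax rate of separation in ball divergence is $(1/\sqrt n+1/\sqrt m)^2$, and that this test attains it. From it they deduced consistency when the sample sizes grow with the dimension (Theorems 4.3 and 4.4 there). For the upper bound, they expand the statistic, evaluate its mean, write it as a combination of two-sample U-statistics of degrees up to $(4,2)$ and $(2,4)$, and bound the first-order projections of the symmetrized kernels. A further expansion gives the permutation mean. For the lower bound, they estimate the ball divergence between two normal distributions. We know of no other proof of this result.

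In this article, we prove these four theorems without expanding the statistic into U-statistics. Its square root is the norm of a vector of differences of sample proportions. By the triangle inequality, we can replace these proportions by the corresponding probabilities at the cost of a binomial variance. What remains is a weighted sum, over pairs of observations, of variables with values in $[0,1]$, and the variance of such a sum is controlled by its mean.

The tools are classical. Taking the square root and using the triangle inequality is the usual way to analyze the plug-in estimate of MMD (Gretton et al., 2012), and Kim and Schrab (2023) proved minimax optimality for permutation tests based on that estimate. For MMD, the norm is fixed in advance. Here the balls are chosen by the same data that estimate their masses, and our observation is that the argument survives this. Counting overlapping pairs to bound a variance goes back to Hoeffding (1948). The idea of bounding the cut-off by Markov's inequality is taken from Banerjee and Ghosh (2022). Our lower bound uses Le Cam's two-point method (see, e.g., Baraud, 2002; Tsybakov, 2009). Perturbing the weights of two atoms is a familiar choice in this method; see Hang et al.\ (2026, Theorem 5) for a recent use with MMD.

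The rest of the article has the following plan. Section 2 describes the test and states two inequalities for its statistic. Section 3 contains the minimax result and its consequence for shrinking alternatives, and Section 4 has some closing comments. Complete proofs are given in the Appendix.

\section{The test based on ball divergence}

Throughout, $n,m\ge3$, $N=n+m$ and $0<\alpha<1$. Let $\rho:\R^d\times\R^d\to[0,\infty)$ be any Borel function. It may be the $\ell_2$ distance, or a generalized distance
$$\varphi_{h,\psi}({\bf x},{\bf y})=h\Big\{\frac1d\sum_{q=1}^d\psi\big(|x^{(q)}-y^{(q)}|^2\big)\Big\},$$
where $h,\psi:\R_+\to\R_+$ are continuous and increasing with $h(0)=\psi(0)=0$. Write $\B({\bf u},{\bf v})=\{{\bf s}:\rho({\bf s},{\bf u})\le\rho({\bf v},{\bf u})\}$ for the ball with center ${\bf u}$ that passes through ${\bf v}$, and put $\Delta({\bf u},{\bf v})=F(\B({\bf u},{\bf v}))-G(\B({\bf u},{\bf v}))$. The ball divergence is
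$$\Theta^2=\Theta_\rho^2(F,G)=\E\,\Delta^2({\bf X}_1,{\bf X}_2)+\E\,\Delta^2({\bf Y}_1,{\bf Y}_2),$$
and $\Theta$ denotes its non-negative square root.

Let $\mathcal U=({\bf U}_1,\ldots,{\bf U}_N)=({\bf X}_1,\ldots,{\bf X}_n,{\bf Y}_1,\ldots,{\bf Y}_m)$ be the pooled sample. Let $\mathcal I$ be the set of ordered pairs $(i,j)$ of distinct indices from the same sample. Such a pair gets the weight $w_{ij}=1/\{n(n-1)\}$ in the first sample and $w_{ij}=1/\{m(m-1)\}$ in the second, so the weights add up to $2$.

For $(i,j)\in\mathcal I$, leave out ${\bf U}_i$ and ${\bf U}_j$. The remaining samples have sizes $(n',m')=(n-2,m)$ or $(n,m-2)$, and the difference between their proportions in $\B({\bf U}_i,{\bf U}_j)$ is
$$D_{ij}=\sum_{k\ne i,j}a_k\,{\bf 1}\{{\bf U}_k\in\B({\bf U}_i,{\bf U}_j)\},\qquad
a_k=\begin{cases}1/n'&\text{if }k\le n,\\-1/m'&\text{if }k>n.\end{cases}$$
The coefficients depend on $(i,j)$, but they always satisfy
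\begin{equation}\label{coef}
\sum_{k\ne i,j}a_k=0\qquad\text{and}\qquad\sum_{k\ne i,j}a_k^2=\frac1{n'}+\frac1{m'}\le\tau:=\frac1{n-2}+\frac1{m-2}.
\end{equation}
In this notation, the statistic of Banerjee and Ghosh (2022) is
$$T=T_{n,m}^\rho=\sum_{(i,j)\in\mathcal I}w_{ij}D_{ij}^2.$$

Let $\pi$ be a uniformly distributed permutation of $\{1,\ldots,N\}$, independent of the data, and let $T_\pi$ be the statistic computed from $({\bf U}_{\pi(1)},\ldots,{\bf U}_{\pi(N)})$. The test rejects $H_0$ when $T$ exceeds
$$c_{1-\alpha}=\inf\{t:\P(T_\pi\le t\mid\mathcal U)\ge1-\alpha\}.$$
This cut-off does not depend on the order of the observations, which are exchangeable under $H_0$. So, under $H_0$, $\P(T>c_{1-\alpha})=\P(T_\pi>c_{1-\alpha})\le\alpha$.

The power of the test is governed by the next two lemmas, which hold for all $F$, $G$, $\rho$ and $d$. The first one says that the cut-off is small.

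\begin{lemma}\label{cutoff}
For every pooled sample, $\E(T_\pi\mid\mathcal U)\le\tau$, and hence $c_{1-\alpha}\le\tau/\alpha$.
\end{lemma}

The second one says that $\sqrt T$ is close to $\Theta$. On this scale, a single bound serves for the null hypothesis and for all alternatives.

\begin{lemma}\label{root}
$\E\big(\sqrt T-\Theta\big)^2\le8\tau$.
\end{lemma}

\section{Behavior of the test for arbitrary sample sizes and dimension}

\subsection{Minimax rate optimality}

Let $\P_{F,G}$ be the joint distribution of the two samples, and let $\mathcal F(\epsilon)=\{(F,G):\Theta_\rho^2(F,G)>\epsilon\}$. The minimax type II error rate is
$$R_{n,m,d}(\epsilon)=\inf_\phi\sup_{(F,G)\in\mathcal F(\epsilon)}\P_{F,G}(\phi=0),$$
where $\phi$ runs over all level $\alpha$ tests of $H_0$. For the $\ell_2$ distance on $\R^d$, $\Theta^2=0$ holds if and only if $F=G$ (Pan et al., 2018, Theorem 1). So, in that case, $H_0$ is the same as the null hypothesis $\Theta^2=0$ used by Banerjee and Ghosh (2022). We need this fact only to match the two formulations. Put
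$$\lambda(n,m)=\big(1/\sqrt n+1/\sqrt m\big)^2.$$
We first show that no test can reliably detect all alternatives whose ball divergence exceeds a small multiple of $\lambda(n,m)$.

\begin{thm}\label{lower}
Suppose that $\rho$ is continuous and that $\rho({\bf x}_0,{\bf x}_0)<\rho({\bf y}_0,{\bf x}_0)$ for some ${\bf x}_0,{\bf y}_0\in\R^d$. For $0<\zeta<1-\alpha$, define
$$c_0(\alpha,\zeta)=\frac1{128}\log\{1+(1-\alpha-\zeta)^2\}.$$
Then $R_{n,m,d}(c\lambda(n,m))\ge\zeta$ for all $0<c<c_0(\alpha,\zeta)$ and all $n,m,d$.
\end{thm}

The condition on $\rho$ holds for every $\ell_p$ distance and for every $\varphi_{h,\psi}$ that is not identically zero. The proof uses only distributions with densities, so the bound remains true if the problem is restricted to such distributions. The matching upper bound needs no condition on $\rho$.

\begin{thm}\label{upper}
If $\Theta_\rho^2(F,G)>\tau/\alpha$, then
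\begin{equation}\label{power}
\P_{F,G}(T\le c_{1-\alpha})\le\frac{8}{\big(\Theta/\sqrt\tau-1/\sqrt\alpha\big)^2}.
\end{equation}
In particular, let $0<\zeta<1-\alpha$ and $C_0(\alpha,\zeta)=3\big(1/\sqrt\alpha+\sqrt{8/\zeta}\big)^2$. For all $c>C_0(\alpha,\zeta)$ and all $n,m,d$, the type II error of the test is at most $\zeta$ at every $(F,G)\in\mathcal F(c\lambda(n,m))$.
\end{thm}

The constants $c_0$ and $C_0$ are free of $n$, $m$, $d$ and $\rho$. Hence $\lambda(n,m)$ is the minimax rate of separation, and the permutation test attains it, with no restriction on the ratio $n/m$. Taking $\rho=\ell_2$ gives Theorems 4.1 and 4.2 of Banerjee and Ghosh (2022), the second of which is stated there in the limit $n,m,d\to\infty$.

\begin{rem}
Theorem \ref{lower} also repairs a step in the arXiv version of that article. For $F=N(\mu,1)$ and $G=N(0,1)$ with small $\mu>0$, the proof of Lemma A.6 there bounds $\big|\P(|X_1-Y_1|\le|Y_2-Y_1|)-1/2\big|$ from below by a constant multiple of $\mu$. The event says that the independent variables $X_1-Y_2\sim N(\mu,2)$ and $X_1+Y_2-2Y_1\sim N(\mu,6)$ have a non-positive product. So, with $\Phi$ the standard normal distribution function, this quantity equals
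$$\tfrac12\{2\Phi(\mu/\sqrt2)-1\}\{2\Phi(\mu/\sqrt6)-1\},$$
which is only of order $\mu^2$. Our construction avoids this step.
\end{rem}

\subsection{Performance under shrinking alternatives}

Since (\ref{power}) does not involve the dimension, it applies directly when the whole problem changes with $d$.

\begin{thm}\label{shrink}
Let $n$, $m$, $\rho$, $F$ and $G$ depend on $d$ in any manner such that $\Theta_\rho^2(F,G)/\lambda(n,m)\to\infty$ as $d\to\infty$. Then, for every fixed $\alpha$, the power of the test tends to one.
\end{thm}

The choices $\rho=\ell_2$ and $\rho=\varphi_{h,\psi}$ give Theorems 4.3 and 4.4 of Banerjee and Ghosh (2022).

\begin{rem}
The same rate is attained with a fixed number of random permutations. Draw $M\ge2/\alpha$ independent copies of $\pi$, let $K$ be the number of permuted statistics that are at least $T$, and reject $H_0$ when $(K+1)/(M+1)<\alpha$. Suppose that $\Theta>0$. If this test accepts $H_0$, then $K\ge\alpha M/2$. In that case, either $\sqrt T\le\Theta/2$, or at least $\alpha M/2$ permuted statistics exceed $\Theta^2/4$. By Lemma \ref{root}, the first event has probability at most $32\tau/\Theta^2$. By Lemma \ref{cutoff}, the expected number of permuted statistics above $\Theta^2/4$ is at most $4M\tau/\Theta^2$. Markov's inequality now bounds the type II error by $(32+8/\alpha)\tau/\Theta^2$.
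\end{rem}

\section{Concluding remarks}

We have derived the minimax rate optimality of the ball divergence test from two second moment inequalities and a comparison of two mixtures. The upper bound uses no geometry. It only needs the set $\B({\bf U}_i,{\bf U}_j)$ to be determined measurably by the two observations that are left out. This explains why the dimension plays no role, and it shows that Theorem \ref{upper} holds on any measurable space, including spaces of functional data. We have not tried to find the best dependence of the constants on $\alpha$ and $\zeta$. The results of Banerjee and Ghosh (2022) for fixed sample sizes rest on a separate argument, based on the concentration of pairwise distances, and we have not revisited them.

\section*{Appendix: Proofs and mathematical details}

\begin{proof}[\bf Proof of Lemma \ref{cutoff}]
Fix $\mathcal U$, so that only $\pi$ is random, and fix $(i,j)\in\mathcal I$. The indicators
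$$Z_k={\bf 1}\{{\bf U}_{\pi(k)}\in\B({\bf U}_{\pi(i)},{\bf U}_{\pi(j)})\},\qquad k\ne i,j,$$
are exchangeable. So $p=\E Z_k^2$ and $p'=\E Z_kZ_l$ do not depend on the distinct indices $k,l$, and $p-p'=\frac12\E(Z_k-Z_l)^2\le\frac12$. By (\ref{coef}),
$$\E\Big(\sum_ka_kZ_k\Big)^2=(p-p')\sum_ka_k^2+p'\Big(\sum_ka_k\Big)^2\le\frac\tau2.$$
Since the weights add up to $2$, we get $\E(T_\pi\mid\mathcal U)\le\tau$. Markov's inequality gives $\P(T_\pi>\tau/\alpha\mid\mathcal U)\le\alpha$, and so $c_{1-\alpha}\le\tau/\alpha$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{root}]
Put $\Delta_{ij}=\Delta({\bf U}_i,{\bf U}_j)$ and $S=\sum_{\mathcal I}w_{ij}\Delta_{ij}^2$. By the definition of ball divergence, $\E S=\Theta^2$. We compare $\sqrt T$ with $\sqrt S$, and then $\sqrt S$ with $\Theta$.

Given ${\bf U}_i$ and ${\bf U}_j$, the indicators in $D_{ij}$ are independent. So $D_{ij}$ has conditional mean $\Delta_{ij}$ and conditional variance at most $\frac14\sum_ka_k^2\le\tau/4$. The triangle inequality for the norm $(\sum_{\mathcal I}w_{ij}x_{ij}^2)^{1/2}$ gives
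\begin{equation}\label{first}
\E\big(\sqrt T-\sqrt S\big)^2\le\sum_{\mathcal I}w_{ij}\,\E(D_{ij}-\Delta_{ij})^2\le\frac\tau2.
\end{equation}

Next, $\Delta_{ij}^2$ and $\Delta_{kl}^2$ are independent unless the two pairs share an index. When they do, $\Cov(\Delta_{ij}^2,\Delta_{kl}^2)\le\E\Delta_{ij}^2$, because both variables lie in $[0,1]$. The pairs containing a given index have total weight $2/n$ or $2/m$, so those that meet $(i,j)$ have total weight at most $4\tau$. Therefore
$$\Var(S)\le4\tau\sum_{\mathcal I}w_{ij}\,\E\Delta_{ij}^2=4\tau\Theta^2.$$
If $\Theta>0$, then $|\sqrt S-\Theta|\le|S-\Theta^2|/\Theta$, and hence
\begin{equation}\label{second}
\E\big(\sqrt S-\Theta\big)^2\le4\tau.
\end{equation}
If $\Theta=0$, then $S=0$ almost surely, and (\ref{second}) is trivial. By Minkowski's inequality, (\ref{first}) and (\ref{second}) give $\E(\sqrt T-\Theta)^2\le(2+1/\sqrt2)^2\tau\le8\tau$.
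\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{lower}]
The problem is symmetric in the two samples, so assume that $m\le n$. Then $\lambda(n,m)\le4/m$. By continuity, there are disjoint open Euclidean balls $A_1$ and $A_2$, centered at ${\bf x}_0$ and ${\bf y}_0$, such that $\rho({\bf v},{\bf u})<\rho({\bf s},{\bf u})$ for all ${\bf u},{\bf v}\in A_1$ and ${\bf s}\in A_2$. Let $Q_1$ and $Q_2$ be the uniform distributions on them. Put $\eta=1-\alpha-\zeta$, define $t\in(0,1)$ by $t^2=\log(1+\eta^2)/m$, and take
$$F=\frac12Q_1+\frac12Q_2,\qquad G=\frac{1+t}2Q_1+\frac{1-t}2Q_2.$$

For ${\bf u},{\bf v}\in A_1$, the ball $\B({\bf u},{\bf v})$ misses $A_2$, so $|\Delta({\bf u},{\bf v})|=\frac t2Q_1(\B({\bf u},{\bf v}))$. If ${\bf W}_1,{\bf W}_2,{\bf W}_3\stackrel{iid}{\sim}Q_1$, the symmetry between ${\bf W}_2$ and ${\bf W}_3$ gives
$$\E|\Delta({\bf W}_1,{\bf W}_2)|=\frac t2\,\P\{\rho({\bf W}_3,{\bf W}_1)\le\rho({\bf W}_2,{\bf W}_1)\}\ge\frac t4.$$
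Since $F\ge Q_1/2$ and $G\ge Q_1/2$ as measures, each of the two terms of $\Theta^2$ is at least $\frac14\E\Delta^2({\bf W}_1,{\bf W}_2)\ge t^2/64$. Thus $\Theta^2\ge t^2/32\ge c_0(\alpha,\zeta)\lambda(n,m)$, and $(F,G)\in\mathcal F(c\lambda(n,m))$.

The density $dG/dF$ equals $1+t$ on $A_1$ and $1-t$ on $A_2$. So, under $\P_{F,F}$, the likelihood ratio $L=d\P_{F,G}/d\P_{F,F}=\prod_{k=1}^m(dG/dF)({\bf Y}_k)$ has mean $1$ and variance $(1+t^2)^m-1\le e^{mt^2}-1=\eta^2$. For any level $\alpha$ test $\phi$, the Cauchy--Schwarz inequality gives
$$\P_{F,G}(\phi=1)=\E_{F,F}(\phi)+\E_{F,F}\{\phi\,(L-1)\}\le\alpha+\eta=1-\zeta.$$
Hence $R_{n,m,d}(c\lambda(n,m))\ge\zeta$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{upper}]
By Lemma \ref{cutoff}, the event $T\le c_{1-\alpha}$ implies $\Theta-\sqrt T\ge\Theta-\sqrt{\tau/\alpha}>0$. By Lemma \ref{root} and Markov's inequality, its probability is at most $8\tau/(\Theta-\sqrt{\tau/\alpha})^2$, which is (\ref{power}).

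Since $n,m\ge3$, we have $\tau\le3/n+3/m\le3\lambda(n,m)$. So, if $(F,G)\in\mathcal F(c\lambda(n,m))$ and $c>C_0(\alpha,\zeta)$, then $\Theta/\sqrt\tau>\sqrt{c/3}>1/\sqrt\alpha+\sqrt{8/\zeta}$. Thus (\ref{power}) applies, and its right side is smaller than $\zeta$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{shrink}]
Since $\tau\le3\lambda(n,m)$, we have $\Theta/\sqrt\tau\to\infty$. So (\ref{power}) applies for all large $d$, and its right side tends to zero.
\end{proof}

\end{document}
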